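# Causal Inference for Large Dimensional Panels with Function-Valued Two-Way Fixed Effects and Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops entrywise causal inference for large panels in which neither the scale of the outcome nor the distribution of the shocks is known. The control outcome is an unknown increasing transformation, different in every period, of a latent factor component plus an error whose distribution is different for every unit. Both fixed effects are therefore functions. We prove that the counterfactual distribution function of a single unit in a single period can still be estimated at interior points at the parametric rate, with feasible normal inference. We assume bounded strong factors, continuously spread loadings, and independent errors with smooth positive densities. We also need a donor block that is fully observed, or sampled independently with unknown probabilities bounded away from zero. Treatment may depend on all latent parameters, but not on the errors. If both sides of the block are of order $\min(N,T)$, the rate is $\min(\sqrt N,\sqrt T)$, which cannot be improved even in the linear model. The estimator uses only within-period ranks. With discrete loadings, identification can fail.

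**Keywords:** Factor Analysis, Changes-in-Changes, Transformation Models, Non-Stationary Panels, Counterfactual Distributions

**JEL classification:** C14, C23, C38

## 1 Introduction

Factor models impute the outcome that a treated unit would have had without treatment. They require the researcher to know a scale on which outcomes are additive. A model that holds for log sales generally fails for sales, and a change in prices or reporting rules can change the appropriate scale within the sample. The same difficulty is well understood for difference-in-differences (Athey and Imbens, 2006; Roth and Sant'Anna, 2023).

Our starting point is Duan, Pelger, and Xiong (2024), who study

$$Y_{it}=\mu+\alpha_i+\xi_t+\Lambda_i^\top F_t+\epsilon_{it}. \tag{1}$$

They show that an arbitrary sequence of level shifts $\xi_t$, on which treatment may depend, is compatible with entrywise inference at rate $\min(\sqrt N,\sqrt T)$. We ask whether this remains true when each period distorts the entire outcome scale and each unit has its own error distribution:

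$$Y_{it}=g_t\big(\Lambda_i^\top F_t+\epsilon_{it}\big),\qquad \epsilon_{it}\sim H_i. \tag{2}$$

The $N+T$ scalar fixed effects in (1) have become $N+T$ unknown functions. There is still at most one observation per cell.

Our main result is that the rate survives. We construct an estimator of $\mathbb P(Y_{it}\le y)$ for one missing cell that is $\sqrt n$-consistent and asymptotically normal, with an explicit variance estimator. Here $n$ measures the shorter side of a block of donor units and periods. Under staggered adoption it is proportional to the smaller of the number of untreated units and the number of pre-treatment periods. The functions $g_t$ need only be strictly increasing. We assume bounded strong factors, donor loadings that fill out an interval in every direction, and independent errors with smooth positive densities. Treatment must be independent of the errors, and $y$ must not be in the extreme tails. The treated unit need not resemble any donor. We also obtain intervals for counterfactual quantiles and for treatment effects.

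The mechanism is that latent confounding pins down the scale. Matching quantiles around a rectangle of two units and two periods shifts the latent outcome by $(\Lambda_i-\Lambda_j)^\top(F_s-F_t)$. A distortion of the scale that is invisible in the data must turn all these shifts into shifts. If they fill an interval, the distortion must be affine. We prove a quantitative version of this statement and use it twice. It shows that a convex program recovers the latent scale. By duality, it also yields bounded weights that cancel the first-order estimation errors of all the unknown functions at once.

The paper relates to three streams of literature. The first gives entrywise inference for linear factor models with missing data (Bai and Ng, 2021; Xiong and Pelger, 2023; Agarwal, Dahleh, Shah, and Shen, 2023; Yan and Wainwright, 2024; Su, Wang, and Wang, 2025). Some of this work already permits selection on both factors and loadings. Chen, Fernández-Val, and Weidner (2021) and Huang and Gu (2026) treat nonlinear factor models with a specified likelihood.

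The second stream concerns unknown transformations. Horowitz (1996) obtains root-$n$ rates with one transformation, one error distribution and observed regressors. Without factors, (2) is the changes-in-changes model of Athey and Imbens (2006), with units in the role of groups. Botosaru, Muris, and Pendakur (2023) study time-varying transformations with scalar fixed effects and observed regressors. Zhao and Udell (2020) combine column-specific transformations with a Gaussian factor model. Gunsilius (2023) and Chen and Feng (2026) construct counterfactual distributions from many observations per cell.

The third stream studies nonparametric factor models (Feng, 2023; Choi, Kwon, and Liao, 2024; Deaner, Hsiang, and Zeleneev, 2026). These need no linear index and can deliver root-$N$ inference for averages over many units, but their rates for a single cell are nonparametric. To our knowledge, root-$n$ inference for a single cell has not been available in a factor model with unknown functions in both dimensions.

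Section 2 gives the model, Section 3 the estimator and Section 4 the inferential theory. Section 5 turns to treatment effects. Section 6 discusses optimality, identification and limitations, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model Setup

### 2.1 Model

Control outcomes follow (2) with $k\ge1$ factors, where $k$ is unknown. Each $g_t:\mathbb R\to\mathbb R$ is strictly increasing. It may be discontinuous, and it is unrelated to the transformations of other periods. We condition on $(g,H,\Lambda,F)$ throughout, so the factors need not be stationary. Model (1) is the case $g_t(z)=\mu+\xi_t+z$, with $\alpha_i$ as the location of $H_i$.

Write $m_{it}=\Lambda_i^\top F_t$, $Z_{it}=m_{it}+\epsilon_{it}$ and $G_t(w)=\sup\{z:g_t(z)\le w\}$. For continuous $H_i$,

$$P_{it}(w):=\mathbb P(Y_{it}\le w)=H_i\big(G_t(w)-m_{it}\big).$$

We label the target unit and the target period by $0$. The label has no chronological meaning. The outcome $Y_{00}$ is missing, and the estimand is $\theta(y)=P_{00}(y)$ for a given $y$.

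### 2.2 Observation Patterns

Let $W_{it}=1$ if the control outcome is observed. Using $W$, the researcher selects disjoint sets of units $\mathcal N_R,\mathcal N_1,\mathcal N_2$ and disjoint sets of periods $\mathcal T_1,\mathcal T_2$. Each has $n$ elements and excludes $0$. Together they form the *donor block*. We condition on these sets, and write $\mathcal N_2^+=\mathcal N_2\cup\{0\}$ and $\mathcal T_2^+=\mathcal T_2\cup\{0\}$.

**Assumption 1 (Observation Patterns).**

1. $W$ is independent of the errors.
2. $W_{i0}=1$ for all donor units and $W_{0t}=1$ for all donor periods.
3. Inside the donor block the $W_{it}$ are independent, with unknown probabilities $p_{it}\in[\eta,1]$ for some $\eta>0$.

Because we have conditioned on them, $W$ may depend jointly on the transformations, error distributions, loadings and factors.

Under simultaneous or staggered adoption, take units that are untreated in the target period and periods before the target unit adopts. Then $p_{it}=1$, and adoption dates may be arbitrarily dependent across units.

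If instead the rows of $W$ are independent and $q$-dependent over time, take periods that are more than $q$ apart from each other and from the target period. Select donors using only row $0$ and column $0$. Part 3 then holds whenever the observation probabilities are at least $\eta$. These probabilities need no factor structure.

## 3 Rank-Transform PCA

Set $\rho=n^{-2/5}$. The estimator uses the bound $\eta$, a smoothness order $r$, two trimming constants $\vartheta_1,\vartheta_2$, and a constant $L$. Let $\mathcal U_l$ be a grid of $\lceil1/\rho\rceil$ equally spaced points in $[\vartheta_l,1-\vartheta_l]$, including the endpoints. We split the panel into blocks, in the spirit of Abadie, Agarwal, Dwivedi, and Shah (2024):

| | $\mathcal T_1$ | $\mathcal T_2^+$ |
|---|---|---|
| $\mathcal N_R$ | Step 1 | Step 1 |
| $\mathcal N_1$ | Steps 2–4 | Step 5, periods |
| $\mathcal N_2^+$ | Step 5, units | Step 6 |

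### 3.1 Estimation of Function-Valued Fixed Effects

**Step 1: Ranks.** Let $\hat R_t$ be the empirical distribution function of the observed outcomes of the reference units $\mathcal N_R$ in period $t$. Let $y_t(u)=\min\{w:\hat R_t(w)\ge u\}$. Ranking takes the place of the usual within transformation.

**Step 2: Denoising.** On $\mathcal N_1\times\mathcal T_1$, let $\omega$ minimize $\|\omega-\mathbf 1\mathbf 1^\top\|_{\rm op}$ subject to $0\le\omega_{it}\le W_{it}/\eta$. For $u\in\mathcal U_1$, form the matrix

$$X_{it}(u)=\omega_{it}1\{Y_{it}\le y_t(u)\}.$$

Let $\tilde P(u)$ be its singular value decomposition truncated at rank $k_n=\lceil n^{1/30}\rceil$, with entries then clipped to $[0,1]$. The reweighting follows Cheng and Ge (2018). The spectral estimation of smooth matrices follows Chatterjee (2015) and Xu (2018).

**Step 3: A common scale.** The identity $H_i^{-1}(P_{it}(w))+m_{it}-G_t(w)=0$ is linear in $(H_i^{-1},m_{it},G_t)$. We therefore fit the transformations by least squares, in the spirit of Breiman and Friedman (1985).

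Let $\mathcal C_L$ be the convex set of functions on $[0,1]$ with first derivative at least $1/L$ and with weak derivatives of orders $0,\dots,r$ bounded by $L$. Let $(\tilde\psi,\tilde\phi,\tilde m)$ minimize

$$\sum_{i\in\mathcal N_1}\sum_{t\in\mathcal T_1}\sum_{u\in\mathcal U_1}\big(\psi_i(\tilde P_{it}(u))+c_{it}-\phi_t(u)\big)^2 \tag{3}$$

over $\psi_i,\phi_t\in\mathcal C_L$ and matrices $(c_{it})$ with zero row and column sums. We impose $n^{-1}\sum_i\psi_i(1/4)=-1$ and $n^{-1}\sum_i\psi_i(3/4)=1$. This program is convex.

Let $\tilde H_i=\tilde\psi_i^{-1}$, extended by $0$ and $1$. For any observed cell with $t\in\mathcal T_1$, let $\tilde Z_{it}=\tilde\phi_t(\hat R_t(Y_{it}))$.

### 3.2 Estimation of Latent Factor Model

**Step 4: PCA.** Let $\hat k$ be the number of singular values of $\tilde m$ above $n^{4/5}$. Let $\tilde\Lambda$ be $\sqrt n$ times the corresponding left singular vectors, and let $\tilde F=\tilde m^\top\tilde\Lambda/n$.

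**Step 5: Remaining units and periods.** For $i\in\mathcal N_2^+$, let $\hat\Lambda_i$ be the slope in the median regression

$$\min_{x,\lambda}\sum_{t\in\mathcal T_1}W_{it}\big|\tilde Z_{it}-x-\lambda^\top\tilde F_t\big|. \tag{4}$$

Take the empirical distribution function of the observed $\tilde Z_{it}-\hat\Lambda_i^\top\tilde F_t$, $t\in\mathcal T_1$, and interpolate it linearly between the multiples of $\sqrt\rho$. Call the result $\hat H_i$ and its right derivative $\hat h_i$.

Define threshold sets $\mathcal Y_t=\{y_t(u):u\in\mathcal U_2\}$ for $t\in\mathcal T_2$, and $\mathcal Y_0=\{y\}$. For $t\in\mathcal T_2^+$ and $w\in\mathcal Y_t$, solve the convex problem

$$\min_{z,f}\sum_{i\in\mathcal N_1}W_{it}\int_0^{z-\tilde\Lambda_i^\top f}\big(\tilde H_i(x)-1\{Y_{it}\le w\}\big)\,dx. \tag{5}$$

Call the intercept $\hat z_t(w)$, and let $\hat F_t$ be the solution for $f$ at the smallest threshold. On $\mathcal N_2^+\times\mathcal T_2^+$, set

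$$\hat x_{it}(w)=\hat z_t(w)-\hat\Lambda_i^\top\hat F_t,\qquad \hat P_{it}(w)=\hat H_i(\hat x_{it}(w)),\qquad \hat h_{it}(w)=\hat h_i(\hat x_{it}(w)).$$

### 3.3 Bias Correction

**Step 6: Balancing.** We correct $\hat P_{00}(y)$ by a weighted sum of residuals, as in augmented minimax linear estimation (Hirshberg and Wager, 2021). Let $\mathcal D$ be the set of arrays

$$D_{it}(w)=a_t(w)+b_i(\hat x_{it}(w))+\lambda_i^\top\hat F_t+\hat\Lambda_i^\top f_t,\qquad i\in\mathcal N_2^+,\ t\in\mathcal T_2^+,\ w\in\mathcal Y_t,$$

where $|a_t|,|b_i|,\|\lambda_i\|,\|f_t\|\le1$ and each $b_i:\mathbb R\to\mathbb R$ is $\rho^{-1/2}$-Lipschitz. Up to scale, these are the possible first-order errors of Step 5.

Let $\mathcal O$ be the set of observed cells in $\mathcal N_2^+\times\mathcal T_2^+$. Put $\pi_{it}=1/n$ if $i=0$ or $t=0$, and $\pi_{it}=1/n^2$ otherwise. For weights $\nu_{it}(w)$ on $\mathcal O$, define their size and imbalance by

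$$K(\nu)=\max_{(i,t)\in\mathcal O}\frac{\sum_w|\nu_{it}(w)|}{\pi_{it}},\qquad I(\nu)=\sup_{D\in\mathcal D}\Big|D_{00}(y)-\sum_{\mathcal O}\sum_w\nu_{it}(w)D_{it}(w)\Big|.$$

Let $\hat\nu$ minimize the convex function $K(\nu)+n^{1/5}I(\nu)$, and put

$$S_{it}=\hat h_{00}(y)\sum_{w\in\mathcal Y_t}\hat\nu_{it}(w)\,\frac{1\{Y_{it}\le w\}-\hat P_{it}(w)}{\hat h_{it}(w)}.$$

The estimator and its variance estimator are

$$\hat\theta(y)=\hat P_{00}(y)+\sum_{\mathcal O}S_{it},\qquad \hat V=\sum_{\mathcal O}S_{it}^2.$$

Both depend on the outcomes only through their order within each period and the position of $y$ in period $0$. Levels and logs thus give identical results. If a step is undefined, the output may be set arbitrarily.

## 4 Inferential Theory

### 4.1 Assumptions

The following conditions concern only the target and the selected donors. Let $M\ge2$ be a constant.

**Assumption 2 (Factor Model).**

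1. *Bounds:* $\|\Lambda_i\|\le M$ and $\|F_t\|\le M$.
2. *Factors:* On each of $\mathcal T_1,\mathcal T_2$, the sample covariance matrix of $F_t$ has smallest eigenvalue at least $1/M$.
3. *Spread:* For each of $\mathcal N_1,\mathcal N_2$ and each unit vector $v$, there is an interval of length $1/M$ such that every subinterval of length $\ell\ge M\rho$ contains $v^\top\Lambda_i$ for at least $\ell n/M$ units of that set.

Part 3 holds with probability tending to one, for large $M$, if the donor loadings are independent draws with densities bounded below on a common ball. This follows from fact (F2) in the Appendix. The target loading and factor may lie outside the convex hulls of those of the donors.

**Assumption 3 (Idiosyncratic Errors).**

1. The errors are independent, and $\epsilon_{it}$ has distribution function $H_i$ with density $h_i$.
2. The derivatives of $H_i$ of orders $1,\dots,r$ are bounded by $M$, where $r\ge14(k+1)$.
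3. For a fixed continuous function $\underline h>0$ and a fixed function $\overline H(x)\to0$ as $x\to\infty$, we have $h_i\ge\underline h$ and $\mathbb P(|\epsilon_{it}|\ge x)\le\overline H(x)$.

No moments are required. Some units may have normal errors and others logistic or Cauchy errors, with locations and log scales in a bounded set. We have not optimized $r$.

We call $(k,r,\eta,M,\underline h,\overline H)$ the *primitives*. The tuning constants are *admissible* if $\vartheta_2$ is small enough, then $\vartheta_1$ is small enough, and then $L$ is large enough. Appendix A.1 gives the requirements. They depend only on the primitives, and not on $n$ or the $g_t$.

### 4.2 Consistency Results

**Theorem 1 (Consistency).** *Suppose Assumptions 1–3 hold, $\theta(y)\in[1/M,1-1/M]$, and the tuning constants are admissible. There is a constant $C$, depending only on the primitives and tuning constants, such that with probability at least $1-Cn^{-2}$ we have $\hat k=k$ and*

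$$\max_{i\in\mathcal N_2^+,\ t\in\mathcal T_2^+,\ w\in\mathcal Y_t}\big|\hat P_{it}(w)-P_{it}(w)\big|\le Cn^{-2/5}.$$

This rate is too slow for inference. It is fast enough to make products of estimation errors negligible, and Step 6 removes the linear terms.

### 4.3 Asymptotic Normality

**Theorem 2 (Asymptotic Normality).** *Under the conditions of Theorem 1,*

$$\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\hat\theta(y)-\theta(y)}{\hat V^{1/2}}\le x\right)-\Phi(x)\right|\le Cn^{-1/10},$$

*and $1/C\le n\hat V\le C$ with probability at least $1-Cn^{-2}$. The constant $C$ depends only on the primitives and tuning constants.*

The approximation is uniform over all strictly increasing transformations and all treatment mechanisms that satisfy the assumptions. There is no condition on the ratio $N/T$. If $n$ is proportional to $\delta_{N,T}=\min(N,T)$, the rate is $\sqrt{\delta_{N,T}}$, as for model (1) in Duan, Pelger, and Xiong (2024).

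## 5 Application to Causal Inference

### 5.1 Counterfactual Quantiles and Individual Effects

Let $Q(\tau)=g_0(m_{00}+H_0^{-1}(\tau))$ be the counterfactual $\tau$-quantile. Run (5) in period $0$ at the thresholds $y_0(u)$, $u\in\mathcal U_2$. Let $y_\tau$ be the threshold at which $\hat P_{00}$ is closest to $\tau$. Apply Step 6 with $\mathcal Y_0=\{y_\tau\}$, and extend the result to other points by

$$\bar\theta(w)=\hat\theta(y_\tau)+\hat h_{00}(y_\tau)\,\frac{\sum_{i\in\mathcal N_2}\big(1\{Y_{i0}\le w\}-1\{Y_{i0}\le y_\tau\}\big)}{\sum_{i\in\mathcal N_2}\hat h_{i0}(y_\tau)}.$$

Define $\mathrm{CI}=\{w:|\bar\theta(w)-\tau|\le\Phi^{-1}(1-\alpha/2)\hat V^{1/2}\}$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, the tuning constants are admissible, and $\tau,\alpha/2\in[1/M,1-1/M]$ with $\alpha<1$. As $n\to\infty$:*

1. *$\mathbb P(Q(\tau)\in\mathrm{CI})\to1-\alpha$.*
2. *If $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$, then $\mathrm{CI}\subset[Q(\tau-\varepsilon_n),Q(\tau+\varepsilon_n)]$ with probability tending to one.*
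3. *For any treated outcome $Y_{00}^{(\rm tr)}$, the interval $[Y_{00}^{(\rm tr)}-y_{1-\alpha/2},\,Y_{00}^{(\rm tr)}-y_{\alpha/2}]$ contains the individual effect $Y_{00}^{(\rm tr)}-Y_{00}$ with probability $1-\alpha+O(n^{-2/5})$.*

Suppose (1) happens to hold with errors of median zero. Then $Q(1/2)$ is the common component, and CI has length $O_p(n^{-1/2})$, although the procedure does not use linearity.

### 5.2 Average Effect on a Treated Unit

Let unit $0$ be treated in a set $\mathcal T_{tr}$ of $T_{tr}$ periods, and fix benchmarks $y_t^*$. The effect on the share of periods above the benchmark is

$$\mathrm{ATT}=\frac1{T_{tr}}\sum_{t\in\mathcal T_{tr}}\big(1\{Y_{0t}^{(\rm tr)}>y_t^*\}-1\{Y_{0t}>y_t^*\}\big).$$

Apply the estimator to each target $(0,t)$ with the same donor sets. This gives $\hat\theta_t$, the initial estimate $\hat P_t$, and terms $S^{(t)}_{is}$, which we set to zero in unused cells. With $\bar S_{is}=T_{tr}^{-1}\sum_tS_{is}^{(t)}$, let

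$$\widehat{\mathrm{ATT}}=\frac1{T_{tr}}\sum_t\big(\hat\theta_t-1\{Y_{0t}^{(\rm tr)}\le y_t^*\}\big),\qquad \hat V_{\rm ATT}=\sum_{i,s}\bar S_{is}^2+\frac1{T_{tr}^2}\sum_t\hat P_t(1-\hat P_t).$$

**Corollary 2.** *Suppose the conditions of Theorem 1 hold, conditionally on $\mathcal T_{tr}$, for all these targets with common constants, and all errors involved are independent. If $T_{tr}\to\infty$ and $T_{tr}\le Mn$, then $\hat V_{\rm ATT}^{-1/2}(\widehat{\mathrm{ATT}}-\mathrm{ATT})\xrightarrow{d}\mathcal N(0,1)$.*

No model for the treated outcomes is needed.

## 6 Discussions

### 6.1 Optimality of the Rate

**Proposition 1.** *Consider (1) with standard normal errors, known $\mu$, known factors and loadings, and fixed effects in $[-1,1]$. Let $y=\mu+m_{00}$. For any observation pattern and any estimator of $\theta(y)$, there are fixed effects under which the error is at least $c\,\delta_{N,T}^{-1/2}$ with probability at least $1/4$, where $c>0$ is universal.*

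Hence the rate in Theorem 2 is optimal when $n$ is proportional to $\delta_{N,T}$.

### 6.2 Discrete Loadings

In the linear model, rank conditions on the factors and loadings identify a missing entry from a complete donor block. In model (2) they do not.

**Proposition 2.** *Replace Assumption 2.3 by a positive lower bound on the covariance matrix of the loadings. For suitable primitives and every even $n$, there are two models that satisfy the assumptions, have the same distribution on all cells other than $(0,0)$, and have values of $\theta(y)$ that differ by a positive constant independent of $n$.*

The spread condition therefore cannot simply be dropped, although we do not claim that it is the weakest possible one.

### 6.3 Limitations

Model (2) contains (1), but our regularity conditions do not contain those of Duan, Pelger, and Xiong (2024). They allow unbounded loadings and factors and non-smooth errors. They also treat known observation probabilities under general serial dependence. We exclude weak factors and the case $k=0$. We do not estimate means on the original scale, which need not exist for unrestricted $g_t$. The estimator splits the sample, and we make no claim about efficiency or small-sample performance.

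## 7 Conclusion

Entrywise causal inference in a factor model does not require knowledge of the outcome scale. With bounded strong factors, spread loadings, smooth independent errors and a suitable donor block, both fixed effects can be unknown functions without loss in the rate of convergence. Efficient estimation, data-driven tuning and weak factors remain open.

## A Proofs

### A.1 Conventions

The constants $c,C>0$ depend only on the primitives and tuning constants. All $O(\cdot)$ terms are uniform, and $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-2}$. RMS stands for root mean square. Put $\zeta=\sqrt{\log n/n}=o(\rho)$.

We use two standard facts, together with union bounds over $O(n^2)$ events.

**(F1)** An $n\times n$ matrix with independent, centered, bounded entries has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).

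**(F2)** Let $U_1,\dots,U_n$ be independent vectors of fixed dimension and $c_j$ bounded numbers. With probability at least $1-n^{-10}$, every half-space $E$ satisfies $|n^{-1}\sum_jc_j(1\{U_j\in E\}-\mathbb P(U_j\in E))|\le C\zeta$. This is the Vapnik–Chervonenkis bound. Its proof by symmetrization and bounded differences does not require identical distributions.

**Normalization.** Applying Assumption 2.3 to the outer thirds of its interval shows that the loadings have covariance matrix at least $cI_k$ on $\mathcal N_1$ and $\mathcal N_2$. By Assumption 3, the quartiles of $H_i$ are bounded and the interquartile ranges are bounded below.

Center the loadings over $\mathcal N_1$ and the factors over $\mathcal T_1$, absorbing the resulting unit and period terms into $H_i$ and $g_t$. Then change the latent scale by a common affine map and standardize the loadings. We may thus assume, with sums over $\mathcal N_1$ and $\mathcal T_1$,

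$$\sum_i\Lambda_i=0,\quad\sum_tF_t=0,\quad\frac1n\sum_i\Lambda_i\Lambda_i^\top=I_k,\quad\frac1n\sum_iH_i^{-1}(\tfrac14)=-1,\quad\frac1n\sum_iH_i^{-1}(\tfrac34)=1. \tag{A.1}$$

The outcomes are unchanged, and the assumptions hold with new primitives determined by the old ones. Let $B\ge3$ be such that $B-2$ bounds $\|\Lambda_i\|$, $\|F_t\|$, $|m_{it}|$, the absolute quartiles of all $H_i$, and $|G_0(y)|$. It depends only on the primitives.

**Tuning constants.** Let $R_t(z)$ be the average of $H_i(z-m_{it})$ over the observed reference units, and let $q_t=R_t^{-1}$. By Assumption 3, on any compact subinterval of $(0,1)$ the functions $q_t$ and $H_i^{-1}$ have derivatives of orders $0,\dots,r$ bounded above and first derivatives bounded below. They tend to $\pm\infty$ at the endpoints of $(0,1)$. All of this holds uniformly. We can therefore make the following choices, which define admissibility.

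1. Take $\vartheta_2$ such that every $q_t([\vartheta_2,1-\vartheta_2])$ contains $[-11B,11B]$. Then fix $A$ such that all these intervals lie in $[-A+2B,A-2B]$.
2. Take $\vartheta_1\le\vartheta_2$ such that every $q_t([\vartheta_1,1-\vartheta_1])$ contains $[-A-15B,A+15B]$. Then fix $c_0\in(0,1/4]$ such that $H_i(x)\in[c_0,1-c_0]$ whenever $x$ is within $B$ of one of these intervals.
3. Take $L$ such that $q_t$ on $[\vartheta_1,1-\vartheta_1]$ and $H_i^{-1}$ on $[c_0,1-c_0]$ extend to members of $\mathcal C_L$. To extend them, join the first derivative to the constant $1$ with a smooth cutoff.

W.h.p. every period has at least $\eta n/2$ observed reference units. By (F2), w.h.p. for all selected $t$,

$$\sup_z|\hat R_t(g_t(z))-R_t(z)|\le C\zeta,\qquad\sup_{u\in[\vartheta_1,1-\vartheta_1]}|G_t(y_t(u))-q_t(u)|\le C\zeta. \tag{A.2}$$

### A.2 Rigidity of the Latent Scale

The following deterministic lemma is a stability result for a functional equation, in the tradition of Hyers (1941). It needs the equation to hold only on average over cells. It requires no regularity of the period functions $a_t$.

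**Lemma 1.** *Let $|\mathcal N|=|\mathcal T|=n$ and $\mathcal N^+\supseteq\mathcal N$. Let $(\Lambda_i)_{i\in\mathcal N}$ and $(F_t)_{t\in\mathcal T}$ satisfy the conditions of Assumption 2 with a constant $M'$, and let $|m_{it}|\le B$ on $\mathcal N^+\times\mathcal T$. Let $A_0\ge10B$, and suppose that for each $t$ every point of $[-A_0,A_0]$ is within $M'\rho$ of a set $\mathcal Z_t$. For $\mathcal L$-Lipschitz functions $b_i$, arbitrary functions $a_t$ and arbitrary numbers $c_{it}$, suppose*

$$\sup_{z\in\mathcal Z_t}|a_t(z)+b_i(z-m_{it})+c_{it}|\le d_{it}.$$

*Let $\bar d_i$ be the average of $d_{it}$ over $\mathcal T$, and $\bar d$ its average over $\mathcal N\times\mathcal T$. Then there are numbers $\kappa$ and $\beta_i$ such that, for all $i\in\mathcal N^+$,*

$$e_i:=\sup_{|x|\le A_0-9B}|b_i(x)-\kappa x-\beta_i|\le C(\bar d+\bar d_i+\rho\mathcal L).$$

*Here $C$ depends only on $M',B,A_0$.*

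*Proof.* Put $e=\bar d+\rho\mathcal L$. Subtract the inequalities of two units at a point of $\mathcal Z_t$ close to $z$. This eliminates $a_t$ and gives, for $|z|\le A_0$,

$$|b_i(z-m_{it})-b_j(z-m_{jt})+c_{it}-c_{jt}|\le d_{it}+d_{jt}+C\rho\mathcal L. \tag{A.3}$$

*Step 1: Two periods and many units.* The factors are bounded and their covariance is bounded below. Hence a fixed fraction of pairs $(s,t)$ have $\|F_s-F_t\|\ge c$. By Markov's inequality, one such pair has $n^{-1}\sum_{j\in\mathcal N}(d_{js}+d_{jt})\le Ce$. Fix this pair.

Call $j\in\mathcal N$ *good* if $d_{js}+d_{jt}+\bar d_j\le C_1e$. At most $Cn/C_1$ units are not good. We choose the constant $C_1$ in Step 3. Fix a good unit $i_*$, and write $b=b_{i_*}$ and $v_j=m_{js}-m_{jt}$.

*Step 2: Rectangles.* Let $j$ be good and $|x|\le A_0-3B$. Apply (A.3) to $(i_*,j)$ in period $s$ at $z=x+m_{i_*s}$, and in period $t$ at $z=x+m_{i_*s}-m_{js}+m_{jt}$. The argument of $b_j$ is the same in both. Hence $b(x+v_{i_*}-v_j)-b(x)$ is within $Ce$ of a number that does not depend on $x$.

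Compare two good units $j,j'$ and use $|v_{i_*}-v_j|\le4B$. For $\Delta=v_j-v_{j'}$ we get

$$|b(x+\Delta)-b(x)-b(\Delta)+b(0)|\le Ce\qquad\text{for }|x|\le A_0-7B. \tag{A.4}$$

*Step 3: The shifts fill an interval.* We have $v_j=\Lambda_j^\top(F_s-F_t)$. The spread condition gives $2J$ consecutive disjoint intervals of length $\varepsilon=C\rho$, each containing at least $c\varepsilon n$ of the $v_j$, with $\ell:=J\varepsilon\in[c,1]$. At most $C/(C_1\varepsilon)$ of them contain no good unit. Choose $C_1$ so that this number is below $J/2$.

For each $1\le p\le J$, consider the $J$ pairs of intervals with indices $(l,l+p)$, $l\le J$. An interval belongs to at most two pairs, so some pair has a good unit in both members. Thus every $\Delta\in[0,\ell]$ is within $2\varepsilon$ of a difference $v_j-v_{j'}$ of good units. Since $\varepsilon\mathcal L\le Ce$, (A.4) holds for all $\Delta\in[0,\ell]$.

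*Step 4: Averaging.* Let $\bar b(x)=\ell^{-1}\int_0^\ell b(x+\Delta)\,d\Delta$. On $|x|\le A_0-7B$, (A.4) shows that $\bar b-b$ is within $Ce$ of a constant. It also shows that $\bar b'(x)=(b(x+\ell)-b(x))/\ell$ is within $Ce$ of $\kappa:=(b(\ell)-b(0))/\ell$. So on this interval $b$ is within $Ce$ of an affine function with slope $\kappa$.

Finally, for $i\in\mathcal N^+$ choose a period $t'$ with $d_{it'}+d_{i_*t'}\le\bar d_i+\bar d_{i_*}$. Apply (A.3) to $(i,i_*)$ at $z=x+m_{it'}$. The argument of $b$ differs from $x$ by at most $2B$, which proves the claim. ∎

### A.3 Proof of Theorem 1: Consistency

**Lemma 2.** *W.h.p. $\hat k=k$, and after a common orthogonal rotation of the true factors and loadings, each of*

$$\sup_{|x|\le A+5B}|\tilde H_i(x)-H_i(x)|,\qquad\sup_{|z|\le A+5B}|\tilde\phi_t(\hat R_t(g_t(z)))-z|,\qquad\|\tilde\Lambda_i-\Lambda_i\|,\qquad\|\tilde F_t-F_t\|$$

*has RMS at most $C\rho$ over $i\in\mathcal N_1$ or $t\in\mathcal T_1$.*

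*Proof. Step 1: Denoising.* Condition on the reference data, with (A.2) in force. Fix $u\in\mathcal U_1$, and let $P$ be the matrix with entries $P_{it}(y_t(u))$.

The points $(G_t(y_t(u)),F_t)$ lie in a bounded subset of $\mathbb R^{k+1}$. Partition it into at most $ck_n$ cubes of side at most $Ck_n^{-1/(k+1)}$. On each cube, replace $(z,f)\mapsto H_i(z-\Lambda_i^\top f)$ by its Taylor polynomial of degree $r-1$. For small $c$ this gives a matrix $P^*$ that is a sum of at most $k_n$ outer products of vectors with bounded entries. It satisfies

$$\max_{i,t}|P_{it}-P^*_{it}|\le Ck_n^{-r/(k+1)}\le Ck_n^{-14}.$$

The matrix $(W_{it}/p_{it})$ is feasible for $\omega$, so (F1) gives $\|\omega-\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt n$. With $\odot$ the entrywise product,

$$X(u)-P^*=(X(u)-\omega\odot P)+\omega\odot(P-P^*)+(\omega-\mathbf 1\mathbf 1^\top)\odot P^*.$$

The first term has operator norm at most $C\sqrt n$, by (F1) conditionally on $W$. The second has norm at most $Cnk_n^{-14}$. The third has norm at most $Ck_n\sqrt n$, because $E\odot ab^\top=\operatorname{diag}(a)E\operatorname{diag}(b)$.

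The rank-$k_n$ truncation of $X(u)$ differs from $P^*$ by a matrix of rank at most $2k_n$ and operator norm at most $2\|X(u)-P^*\|_{\rm op}$. Clipping reduces the distance to $P$. Hence, w.h.p. for all $u\in\mathcal U_1$,

$$n^{-1}\|\tilde P(u)-P\|_F\le C\sqrt{k_n}\big(k_nn^{-1/2}+k_n^{-14}\big)\le Cn^{-9/20}. \tag{A.5}$$

*Step 2: Residuals of the convex program.* By (A.1), the extensions of $H_i^{-1}$ and $q_t$, together with $m$, are feasible in (3). By (A.2) and (A.5), their residuals have RMS at most $Cn^{-9/20}$. The minimizer does at least as well. Since $\tilde\psi_i$ is $L$-Lipschitz, the same RMS bound over $(i,t,u)$ holds for

$$E_{it}(u)=\tilde\psi_i\big(H_i(q_t(u)-m_{it})\big)+\tilde m_{it}-\tilde\phi_t(u).$$

Let $\bar E_{it}$ be the RMS of $E_{it}$ over $\mathcal U_1$. Let $d_{it}$ be the supremum of $|E_{it}|$ on $[\vartheta_1,1-\vartheta_1]$, where its $r$-th derivative is bounded.

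Split any subinterval of length $n^{-1/20}$ into $2r$ equal pieces. Each piece contains a grid point with $|E_{it}|\le Cn^{1/40}\bar E_{it}$. Lagrange interpolation at $r$ such points, taken from alternate pieces, gives

$$d_{it}\le C\big(n^{1/40}\bar E_{it}+n^{-r/20}\big).$$

So $d_{it}$ has RMS at most $Cn^{-17/40}\le C\rho$.

*Step 3: Rigidity.* Apply Lemma 1 with $b_i=\tilde\psi_i\circ H_i$, $a_t=-\tilde\phi_t\circ R_t$, $c_{it}=\tilde m_{it}$, $\mathcal Z_t=q_t([\vartheta_1,1-\vartheta_1])$ and $A_0=A+15B$. Here $\mathcal L\le C$, so $e_i$ has RMS at most $C\rho$.

Let $\bar\beta$ be the mean of the $\beta_i$. Evaluate $b_i$ at the two quartiles of $H_i$ and average over $i$. The constraints in (3) and (A.1) give $\pm\kappa+\bar\beta=\pm1+O(\rho)$. Hence $\kappa=1+O(\rho)$ and $\bar\beta=O(\rho)$. For $|z|\le A+5B$ we obtain

$$|z-\tilde\phi_t(R_t(z))+\beta_i+\tilde m_{it}-m_{it}|\le d_{it}+e_i+C\rho.$$

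Both $m$ and $\tilde m$ have zero row and column sums. Averaging over $i$ shows that $\sup_{|z|\le A+5B}|\tilde\phi_t(R_t(z))-z|$ has RMS $O(\rho)$. Therefore so does $\beta_i+\tilde m_{it}-m_{it}$. Averaging this over $t$ gives the same bound for $\beta_i$, and then for $\tilde m_{it}-m_{it}$.

The bound for $\tilde\phi_t$ in the lemma now follows from (A.2). The bound for $\tilde H_i$ follows from

$$|\tilde H_i(x)-H_i(x)|=|\tilde H_i(x)-\tilde H_i(b_i(x))|\le L|x-b_i(x)|.$$

*Step 4: PCA.* We have $\|\tilde m-m\|_F\le Cn^{3/5}$, and $m$ has exactly $k$ nonzero singular values, all in $[cn,Cn]$. Weyl's inequality gives $\hat k=k$. Wedin's perturbation theorem gives an orthogonal matrix $O$ with $\|\tilde\Lambda-\Lambda O\|_F\le C\rho\sqrt n$. Since $FO=m^\top\Lambda O/n$, also $\|\tilde F-FO\|_F\le C\rho\sqrt n$. ∎

The assumptions are invariant under rotation, so from now on we take $O=I_k$.

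**Lemma 3.** *W.h.p., for all $i\in\mathcal N_2^+$, $t\in\mathcal T_2^+$, $w\in\mathcal Y_t$ and $|x|\le A$,*

$$\|\hat\Lambda_i-\Lambda_i\|+\|\hat F_t-F_t\|+|\hat z_t(w)-G_t(w)|+|\hat H_i(x)-H_i(x)|\le C\rho,\qquad|\hat h_i(x)-h_i(x)|\le C\sqrt\rho.$$

*The same holds with $\mathcal Y_0=\{y_0(u):u\in\mathcal U_2\}$.*

*Proof.* Condition on the data used in Steps 1–4 of the estimator. We use the following observation. Suppose a convex function has subgradients $\Psi(\gamma)$ satisfying

$$(\gamma-\gamma_0)^\top\Psi(\gamma)\ge c\|\gamma-\gamma_0\|^2-C\rho\|\gamma-\gamma_0\|\qquad\text{for }\|\gamma-\gamma_0\|\le1. \tag{A.6}$$

Then it increases strictly along every ray from $\gamma_0$ beyond radius $2C\rho/c$. So it has minimizers, and all of them lie within that radius.

*Units.* Let $\mathbf f_t=(1,F_t^\top)^\top$ and $\tilde{\mathbf f}_t=(1,\tilde F_t^\top)^\top$. By Hoeffding's inequality, w.h.p. $n^{-1}\sum_{\mathcal T_1}W_{it}\mathbf f_t\mathbf f_t^\top\succeq cI$ for all $i$. Consider $\gamma=(x,\lambda)$ with $|x|\le A+1$ and $\|\lambda-\Lambda_i\|\le1$.

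Let $e_t'$ be the second quantity in Lemma 2. The variable $\tilde Z_{it}$ is a nondecreasing function of $Z_{it}$. If $e_t'\le1$ and $|v|\le A+3B$, it follows that

$$\{Z_{it}\le v-e'_t\}\subset\{\tilde Z_{it}\le v\}\subset\{Z_{it}\le v+e_t'\}.$$

Therefore

$$\big|\mathbb P(\tilde Z_{it}\le\gamma^\top\tilde{\mathbf f}_t)-H_i(\gamma^\top\mathbf f_t-m_{it})\big|\le C\big(e_t'+\|\tilde F_t-F_t\|\big).$$

This bound is trivial when its right side is not small, so it holds for every $t$. By (F2) and Lemma 2, w.h.p. uniformly in $i$ and $\gamma$,

$$\frac1n\sum_{\mathcal T_1}W_{it}\mathbf f_t1\{\tilde Z_{it}\le\gamma^\top\tilde{\mathbf f}_t\}=\frac1n\sum_{\mathcal T_1}W_{it}\mathbf f_tH_i(\gamma^\top\mathbf f_t-m_{it})+O(\rho). \tag{A.7}$$

A subgradient of (4), divided by $2n$, is $n^{-1}\sum W_{it}\tilde{\mathbf f}_t(1\{\tilde Z_{it}\le\gamma^\top\tilde{\mathbf f}_t\}-1/2)$. Replacing the leading $\tilde{\mathbf f}_t$ by $\mathbf f_t$ costs $O(\rho)$. Then (A.7) and $h_i\ge\underline h$ give (A.6) with $\gamma_0=(H_i^{-1}(1/2),\Lambda_i)$. This proves the bound for $\hat\Lambda_i$.

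The first coordinate of (A.7), at $\lambda=\hat\Lambda_i$, shows that the residual distribution function is within $C\rho$ of $H_i$ on $|x|\le A+1$. Since $H_i''$ is bounded, interpolation with mesh $\sqrt\rho$ gives the bounds for $\hat H_i$ and $\hat h_i$.

*Periods.* Let $\mathbf l_i=(1,-\Lambda_i^\top)^\top$ and $\gamma_0=(G_t(w),F_t)$. W.h.p. $n^{-1}\sum_{\mathcal N_1}W_{it}\mathbf l_i\mathbf l_i^\top\succeq cI$ for all $t$. For $\|\gamma-\gamma_0\|\le1$ we have $|\gamma^\top\mathbf l_i|\le A+B$.

The functions $\tilde H_i$ are bounded and $L$-Lipschitz. By Lemma 2 and Hoeffding's inequality, the gradient of (5), divided by $n$, equals

$$\frac1n\sum_{\mathcal N_1}W_{it}\mathbf l_i\big(H_i(\gamma^\top\mathbf l_i)-H_i(\gamma_0^\top\mathbf l_i)\big)+O(\rho),$$

w.h.p. uniformly in $t,w,\gamma$. This gives (A.6). The argument uses only that $w$ is fixed given the reference data and that $|G_t(w)|\le A-B$. It therefore covers both choices of $\mathcal Y_0$. ∎

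The points $G_t(w)-m_{it}$ and $\hat x_{it}(w)$ lie in $[-A,A]$ and differ by $O(\rho)$. Theorem 1 follows from Lemmas 2 and 3. ∎

### A.4 Proof of Theorem 2: Asymptotic Normality

**Lemma 4.** *W.h.p. $K(\hat\nu)\le C$ and $I(\hat\nu)\le Cn^{-1/5}$.*

*Proof.* Condition on the data used in Steps 1–5, with Lemma 3 in force. For $D\in\mathcal D$, put $d_{it}=\max_w|D_{it}(w)|$.

*Step 1: All cells.* The estimated loadings and factors are within $C\rho$ of the true ones. They therefore satisfy Assumption 2 on $\mathcal N_2$ and $\mathcal T_2$ with a larger constant, and $|\hat\Lambda_i^\top\hat F_t|\le B$. For $t\in\mathcal T_2$, every point of $[-11B,11B]$ is within $C\rho$ of some $\hat z_t(w)$.

Apply Lemma 1 to the estimated loadings and factors, with $A_0=11B$, $\mathcal L=\rho^{-1/2}$ and $c_{it}=\lambda_i^\top\hat F_t+\hat\Lambda_i^\top f_t$. If several thresholds share a value of $\hat z_t$, keep one of them. Writing $\sum'$ for the sum over all cells of $\mathcal N_2^+\times\mathcal T_2^+$ except $(0,0)$, we get

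$$e_0+{\sum}'\pi_{it}e_i\le C{\sum}'\pi_{it}d_{it}+Cn^{-1/5}.$$

Let $w_0=y$, and for $t\in\mathcal T_2$ choose $w_t\in\mathcal Y_t$ with $|\hat z_t(w_t)|\le B$. Then $|\hat x_{it}(w_t)|\le2B$ in every cell. Hence $D_{it}(w_t)$ is within $e_i$ of

$$D^*_{it}=\big[\beta_i+(\lambda_i-\kappa\hat\Lambda_i)^\top\hat F_t\big]+\big[a_t(w_t)+\kappa\hat z_t(w_t)+\hat\Lambda_i^\top f_t\big].$$

By the covariance bounds, the minimum-norm solutions of

$$\sum_{\mathcal N_2}\sigma_i(1,\hat\Lambda_i^\top)=(1,\hat\Lambda_0^\top),\qquad\sum_{\mathcal T_2}\sigma_t'(1,\hat F_t^\top)=(1,\hat F_0^\top)$$

have entries of size $O(1/n)$. The first bracket in $D^*_{it}$ is affine in $\hat F_t$, and the second is affine in $\hat\Lambda_i$. The weighted double difference of Arkhangelsky et al. (2021) removes both:

$$D^*_{00}=\sum_i\sigma_iD^*_{i0}+\sum_t\sigma'_tD^*_{0t}-\sum_{i,t}\sigma_i\sigma'_tD^*_{it}.$$

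Combining these displays gives

$$|D_{00}(y)|\le C{\sum}'\pi_{it}d_{it}+Cn^{-1/5}\qquad\text{for all }D\in\mathcal D. \tag{A.8}$$

*Step 2: Observed cells.* Round the values $a_t(w)$, the coordinates of $\lambda_i$ and $f_t$, and the values of each $b_i$ on a grid of mesh $\rho$ in $[-A,A]$ to multiples of $n^{-1/5}$. There are $O(n/\rho)$ such numbers. So $\mathcal D$ has a $Cn^{-1/5}$-net in the maximum norm with at most $\exp(Cn^{7/5}\log n)$ elements.

The $W_{it}$ on $\mathcal N_2\times\mathcal T_2$ are independent of the conditioning data, and $d_{it}\le C$. For one array, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|n^{-2}\sum_{\mathcal N_2\times\mathcal T_2}(W_{it}-p_{it})d_{it}\Big|>n^{-1/5}\Big)\le2\exp(-cn^{8/5}).$$

Take a union bound over the net and use $p_{it}\ge\eta$. W.h.p., for all $D\in\mathcal D$,

$$\eta\,n^{-2}\sum_{\mathcal N_2\times\mathcal T_2}d_{it}\le n^{-2}\sum_{\mathcal N_2\times\mathcal T_2}W_{it}d_{it}+Cn^{-1/5}.$$

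The other cells in $\sum'$ are all observed. Thus (A.8) holds with the sum restricted to $\mathcal O$, for some constant $C_2$.

*Step 3: Duality.* The set $\mathcal D$ is a compact, convex and symmetric subset of a Euclidean space. By the minimax theorem for bilinear functions,

$$\min_{K(\nu)\le C_2}I(\nu)=\max_{D\in\mathcal D}\Big(D_{00}(y)-C_2\sum_{\mathcal O}\pi_{it}d_{it}\Big)\le C_2n^{-1/5}.$$

So the minimum of $K(\nu)+n^{1/5}I(\nu)$ is at most $2C_2$. ∎

**Proof of Theorem 2.** Let $\mathcal F$ be generated by $W$ and the data used in Steps 1–5. We condition on $\mathcal F$, on the event of Lemmas 3 and 4. The outcomes in $\mathcal O$ have not been used, so the $S_{it}$ are independent. Also $c\le\hat h_{it}(w)\le C$, so $|S_{it}|\le C\pi_{it}$.

*Step 1: Bias.* Define

$$a_t(w)=G_t(w)-\hat z_t(w),\quad\lambda_i=\hat\Lambda_i-\Lambda_i,\quad f_t=\hat F_t-F_t,\quad b_i=\frac{H_i-\hat H_i}{h_i}\text{ on }[-A,A],$$

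and extend $b_i$ by constants. By Lemma 3, all four are $O(\rho)$, and $b_i$ is $C\sqrt\rho$-Lipschitz. The corresponding array $D$ therefore belongs to $C\rho\,\mathcal D$. Moreover,

$$G_t(w)-m_{it}-\hat x_{it}(w)=a_t(w)+\lambda_i^\top\hat F_t+\hat\Lambda_i^\top f_t-\lambda_i^\top f_t.$$

A Taylor expansion of $H_i$ at $\hat x_{it}(w)$ gives

$$P_{it}(w)-\hat P_{it}(w)=h_i(\hat x_{it}(w))D_{it}(w)+O(\rho^2)=\hat h_{it}(w)D_{it}(w)+O(\rho^{3/2}).$$

Since $\sum_{\mathcal O}\pi_{it}\le3$, Lemma 4 yields

$$\mathbb E[\hat\theta(y)\mid\mathcal F]-\theta(y)=\hat h_{00}(y)\Big(\sum_{\mathcal O}\sum_w\hat\nu_{it}(w)D_{it}(w)-D_{00}(y)\Big)+O(\rho^{3/2})=O(n^{-3/5}). \tag{A.9}$$

*Step 2: Variance.* Let $V=\sum_{\mathcal O}\operatorname{Var}(S_{it}\mid\mathcal F)$. Then $V\le C\sum\pi_{it}^2\le C/n$.

For the lower bound, take $t\in\mathcal T_2$. With probability at least $c$, $Y_{0t}$ lies below all thresholds in $\mathcal Y_t$. With probability at least $c$, it lies above all of them. The two resulting values of $S_{0t}$ differ by

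$$\chi_t=\hat h_{00}(y)\sum_w\frac{\hat\nu_{0t}(w)}{\hat h_{0t}(w)}.$$

Hence $\operatorname{Var}(S_{0t}\mid\mathcal F)\ge c\chi_t^2$.

Consider the array with $b_0=c/h_0$ on $[-A,A]$, extended by constants, and all other components zero. It belongs to $\mathcal D$ for small $c$. The bound on $I(\hat\nu)$ and the bound on $\hat h_0-h_0$ give

$$\sum_{t\in\mathcal T_2}\chi_t=1+O(n^{-1/5}). \tag{A.10}$$

By the Cauchy–Schwarz inequality, $V\ge c/n$.

*Step 3: Normal approximation.* The centered summands are bounded by $C/n$. By the Berry–Esseen theorem, their sum divided by $V^{1/2}$ is within $Cn^{-1/2}$ of a standard normal in Kolmogorov distance. The bias (A.9) adds $O(n^{-1/10})$.

By Theorem 1, $|\mathbb E[S_{it}\mid\mathcal F]|\le C\rho\pi_{it}$, so $\mathbb E[\hat V\mid\mathcal F]=V+O(\rho^2/n)$. Since $\sum\pi_{it}^4\le3n^{-3}$, Hoeffding's inequality gives $\hat V/V=1+O(\zeta)$ w.h.p. Both claims follow. ∎

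### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** Every point of $[-11B,11B]$ is within $C\rho$ of some $G_0(y_0(u))$, $u\in\mathcal U_2$. By Lemma 3, w.h.p. $\theta(y_\tau)=\tau+O(\rho)$. Since $Y_{00}$ is independent of the observed control outcomes that we use, part 3 follows.

The threshold $y_\tau$ is determined before Step 6, and $|\hat z_0(y_\tau)|\le B$. The conditional proofs of Lemma 4 and Theorem 2 therefore apply at $y_\tau$.

Let $w=Q(\tau')$ for a nonrandom $\tau'$ with $|\tau'-\tau|\le\rho$. Put $\Delta=G_0(w)-G_0(y_\tau)=O(\rho)$. Given $\mathcal F$, the average $n^{-1}\sum_{\mathcal N_2}(1\{Y_{i0}\le w\}-1\{Y_{i0}\le y_\tau\})$ has variance $O(\rho/n)$ and mean

$$\frac{\Delta}{n}\sum_{\mathcal N_2}\hat h_{i0}(y_\tau)+O(\rho^{3/2}).$$

Also $\tau'-\theta(y_\tau)=\Delta\,\hat h_{00}(y_\tau)+O(\rho^{3/2})$. Hence

$$\bar\theta(Q(\tau'))-\tau'=\hat\theta(y_\tau)-\theta(y_\tau)+O_p(n^{-3/5}).$$

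Taking $\tau'=\tau$ proves part 1. Taking $\tau'=\tau\pm\min(\varepsilon_n,\rho)$ proves part 2, because $\bar\theta$ is nondecreasing and $\hat V=O_p(1/n)$. ∎

**Proof of Corollary 2.** With probability $1-O(1/n)$, Lemmas 3 and 4 hold for all $T_{tr}\le Mn$ targets. Condition on $W$ and the data used in Steps 1–5 for all targets. With $\theta_t=P_{0t}(y_t^*)$, (A.9) gives

$$\widehat{\mathrm{ATT}}-\mathrm{ATT}=\sum_{i,s}\big(\bar S_{is}-\mathbb E\bar S_{is}\big)-\frac1{T_{tr}}\sum_t\big(1\{Y_{0t}\le y_t^*\}-\theta_t\big)+O(n^{-3/5}).$$

All summands involve distinct cells, so they are independent. We have $|\bar S_{is}|\le C\pi_{is}$ for $s\in\mathcal T_2$, and $|\bar S_{is}|\le C/(nT_{tr})$ for $s\in\mathcal T_{tr}$. The first sum thus has variance at most $C/n$. Averaging (A.10) over the targets shows that its variance is at least $c/n$. The second sum has variance of order $1/T_{tr}$.

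The largest summand is negligible relative to the standard deviation, so the Lindeberg theorem applies. As in Step 3 above, $\sum\bar S_{is}^2$ is ratio-consistent for the first variance. By Theorem 1, the second part of $\hat V_{\rm ATT}$ is ratio-consistent for the second. ∎

### A.6 Proofs of the Propositions

**Proof of Proposition 1.** Start with all fixed effects equal to zero. If $N\le T$, the alternative sets $\xi_0=N^{-1/2}$. Otherwise it sets $\alpha_0=T^{-1/2}$. The Kullback–Leibler divergence between the two laws is at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$. The two values of $\theta(y)$ are $1/2$ and $\Phi(-\delta_{N,T}^{-1/2})$. Under one of the two laws, any estimator errs by at least half their difference with probability at least $1/4$. ∎

**Proof of Proposition 2.** Let the panel consist of the target and the donors, with $k=1$ and only $(0,0)$ missing. In each donor set, let half of the loadings or factors equal $0$ and half equal $2$. Let $\Lambda_0=F_0=1/2$. Then $m_{it}$ is an integer in every observed cell, while $m_{00}=1/4$.

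The first model has $g_t(z)=z$ and standard normal errors $\epsilon_{it}$. Let $\varphi(z)=z+\sin(2\pi z)/(4\pi)$, which is smooth with derivative in $[1/2,3/2]$. The second model has $g_t=\varphi^{-1}$ and errors $\varphi(\epsilon_{it})$. Both satisfy Assumption 3.

For integer $m$ we have $\varphi^{-1}(m+\varphi(\epsilon))=m+\epsilon$, so the observed outcomes coincide. At $y=1/4$, the first model has $\theta(y)=1/2$. The second has $\theta(y)=\mathbb P(\varphi(\epsilon_{00})\le1/(4\pi))>1/2$. ∎
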